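\documentclass[notitlepage,a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}

\begin{document}

\title{{\Large A short proof of the two-index characterization of identified
sets in discrete choice models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Chen and Lee (2019): in
semiparametric models under sign restrictions, moment inequalities conditional
on two indices describe the same identified set as those conditional on all
covariates. The proof rests on one orthogonality condition, whose instrument
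is a difference of two signs, and needs only the definition of conditional
expectation. It delivers the whole theorem, including the inner and outer sets
based on a single index. It also allows more general conditioning variables,
so that the monotone single index model, which previously had a proof of its
own, becomes a special case.

\medskip
\noindent\textbf{Keywords:} \textit{partial identification, sign restrictions,
conditional moment inequalities, dimension reduction}

\medskip
\noindent\textbf{JEL codes:} C14, C25.
\end{abstract}

\section{Introduction}

Many semiparametric choice models, beginning with those of
\citet{Manski1975,Manski1985}, restrict only the sign of a regression function.
When the covariates have limited support, such a restriction may identify a set
of parameter values instead of a point; see \citet{Manski1988},
\citet{Komarova2013} and \citet{Blevins2015}. The moment inequalities that
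describe this set condition on every covariate, which makes them hard to test
when the covariates are numerous.

The leading example is the binary choice model
\begin{equation}\label{binary}
Y=1\{X'\beta\geq\varepsilon\},
\end{equation}
in which $\varepsilon$ has median zero given $X$. Under regularity conditions,
a value $b$ in the parameter space $\Gamma$ is compatible with the data exactly
when $X'b\,[P(Y=1|X)-0.5]\geq0$ almost surely.
\citet[][henceforth CL]{ChenLee2019} discovered that it is equivalent to
require
\[
X'b\,[P(Y=1|X'b,X'\gamma)-0.5]\geq0
\quad\text{almost surely, for each }\gamma\in\Gamma .
\]
These regressions are two dimensional however long the vector $X$ is. The main
result of CL, their Theorem 1, establishes the equivalence for a general class
of models and places the identified set between two sets that use one index.

The only proof of that theorem known to us is the original one, which is
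already elementary. It compares the identified set with the index based sets
through four separate inclusions. Each combines iterated expectations with the
fact that averaging preserves a sign fixed by the conditioning variables. Two
of them need the strict form of this fact, that the average does not vanish,
whose verification is left to the reader. The monotone single index model lies
outside that framework, and CL treat it in their Theorem 2 by a second, longer
argument with ten numbered equations.

In this paper, one calculation does the work of all these steps. Take the
regression on the covariates and the regression on the indices, and use the
difference of their signs as an instrument. As soon as one of the indices has
the correct sign, this instrument is orthogonal to the difference of the two
regressions. Since the sign function is monotone, the instrument must then be
zero. A single cycle of inclusions gives Theorem 1 of CL, and a substitution
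gives their Theorem 2.

The characterization is due to CL, as is the idea of setting $\gamma=\beta$,
which we keep. The conclusion of our Lemma \ref{signlemma} appears for indices
in their equation (2.8) and in their proofs, and we do not claim its statement
as new. It is also close to the idea of reducing covariates without changing
the Bayes classifier \citep{CookYin2001}. Our way of proving it adapts a
familiar solution, by means of a bounded monotone function, of the exercise
that $E(U|V)=V$ and $E(V|U)=U$ force $U=V$ (for the exercise, see
\citealp[Exercise 9.2]{Williams1991}). Instruments that record a disagreement
of signs are implicit in comparisons of maximum score criteria
\citep{Manski1985} and explicit in \citet{RosenUra2020}. Our contribution is
the short, common proof of the two theorems.

Section \ref{sec:binary} explains the argument for binary choice, and Section
\ref{sec:general} states the general result. Section \ref{sec:index} applies it
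to the monotone single index model, and Section \ref{sec:conclusions}
concludes. Appendix \ref{sec:appendix} contains the proofs, which rely on no
result of CL.

\section{The argument for a binary choice model}\label{sec:binary}

We first describe the proof in model \eqref{binary}, with $\beta\in\Gamma$ and
with the median replaced by any quantile $\tau\in(0,1)$. Throughout, $\sgn u$
equals $-1$, $0$ or $1$ according as $u$ is negative, zero or positive. The
following conditions are those used by CL.

\begin{condition}\label{c1}
Every $b\in\Gamma$ has $|b_1|=1$. Given the other covariates, the first
component of $X$ almost surely has a Lebesgue density.
\end{condition}

\begin{condition}\label{c2}
For each $x$ in the support of $X$, the law of $\varepsilon$ given $X=x$ has
$\tau$ quantile zero and has a positive Lebesgue density on some neighborhood
of zero.
\end{condition}

\begin{proposition}\label{binaryresult}
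Let Conditions \ref{c1} and \ref{c2} hold and let $b\in\Gamma$. Then
$X'b\,[P(Y=1|X)-\tau]\geq0$ almost surely if and only if, for each
$\gamma\in\Gamma$, $X'b\,[P(Y=1|X'b,X'\gamma)-\tau]\geq0$ almost surely.
\end{proposition}

To see why two indices lose no information, put $m=P(Y=1|X)-\tau$ and
$\mu=P(Y=1|X'b,X'\beta)-\tau$. The difference $m-\mu$ is orthogonal to every
bounded function of $(X'b,X'\beta)$. Because $\sgn m=\sgn(X'\beta)$, one such
function is $\sgn m-\sgn\mu$. Hence
\[
E[(\sgn m-\sgn\mu)(m-\mu)]=0 .
\]
The integrand is positive where the signs differ and zero elsewhere, so the
signs agree almost surely. The two-index inequality at $\gamma=\beta$ is thus
the full covariate inequality itself.

\section{General results under sign restrictions}\label{sec:general}

Now let $Y$ be a vector of outcomes, $X$ a vector of covariates and
$\beta\in\Gamma$ the true parameter. A model specifies known functions $G$ and
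$H$ and a set $C$ that labels its restrictions. For $c\in C$ and $b\in\Gamma$,
we suppress $c$ and write
\[
H=H(Y,c),\qquad G_b=G(X,c,b),\qquad m=E(H|X).
\]
As usual when conditional expectations are taken, functions are measurable and
$H$ is integrable. Relations between random variables are understood to hold
almost surely, for each fixed $(b,\gamma,c)$. We say that $Z$
\emph{determines} $V$ if $V$ is almost surely a function of $Z$. The two
assumptions of CL read as follows.

\begin{assumption}\label{a1}
$\sgn G_\beta=\sgn m$ for each $c\in C$.
\end{assumption}

\begin{assumption}\label{a2}
$P(G_b=0)=0$ for each $b\in\Gamma$ and $c\in C$.
\end{assumption}

CL condition on the indices $G_b$ themselves. At no cost to the proof, we
condition on any random vectors $W_b=W(X,c,b)$ such that $W_b$ determines
$\sgn G_b$. Define
\begin{align*}
\Theta_0&=\{b\in\Gamma:\ \sgn G_b=\sgn m\ \text{ for all }c\in C\},\\
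\Theta&=\{b\in\Gamma:\ G_b\,m\geq0\ \text{ for all }c\in C\},\\
\widetilde\Theta&=\{b\in\Gamma:\ G_b\,E(H|W_b,W_\gamma)\geq0\
  \text{ for all }\gamma\in\Gamma,\ c\in C\},\\
\underline\Theta&=\{b\in\Gamma:\ G_b\,E(H|W_\gamma)\geq0\
  \text{ for all }\gamma\in\Gamma,\ c\in C\},\\
\overline\Theta&=\{b\in\Gamma:\ G_b\,E(H|W_b)\geq0\ \text{ for all }c\in C\}.
\end{align*}
Here $\Theta_0$ is the identified set. The calculation of Section
\ref{sec:binary} takes the following general form, which uses neither
assumption.

\begin{lemma}\label{signlemma}
If $Z$ is a function of $X$ that determines $\sgn m$, then
$\sgn E(H|Z)=\sgn m$.
\end{lemma}

\begin{theorem}\label{main}
Under Assumptions \ref{a1} and \ref{a2},
\[
\underline\Theta\subset\Theta_0=\Theta=\widetilde\Theta\subset\overline\Theta .
\]
\end{theorem}

Assumption \ref{a2} enters the proof only once, and Appendix \ref{sec:ties}
records what holds without it. Two choices of $W_b$ deserve mention here.

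\subsection*{Example 1: Conditioning on the indices}

With $W_b=G_b$, the five sets are those of CL, and Theorem \ref{main} is
exactly their Theorem 1. It therefore applies to the ordered, multinomial and
panel choice models in their Section 3.

\subsection*{Example 2: Conditioning on the signs of the indices}

With $W_b=\sgn G_b$, the pair $(W_b,W_\gamma)$ almost surely takes one of four
values. The equality $\Theta_0=\widetilde\Theta$ then says that $b\in\Theta_0$
if and only if
\[
E\bigl[\,sH\,1\{sG_b>0,\ tG_\gamma>0\}\bigr]\geq0
\quad\text{for all }s,t\in\{-1,1\},\ \gamma\in\Gamma,\ c\in C .
\]
For binary choice, \citet[Theorem 2]{RosenUra2020} obtained a characterization
of this kind for their finite sample identified set.

\section{Application to the monotone single index model}\label{sec:index}

A third choice of $W_b$ handles the model $E(Y|X)=F(X'\beta)$, where $Y$ is an
integrable scalar, $\beta\in\Gamma$, and $F$ is unknown and strictly
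increasing. Let $(Y_1,X_1)$ and $(Y_2,X_2)$ be independent copies of $(Y,X)$,
and set
\begin{align*}
\Delta&=E(Y_1|X_1)-E(Y_2|X_2),\\
\Delta_{b\gamma}&=E(Y_1|X_1'b,X_1'\gamma)-E(Y_2|X_2'b,X_2'\gamma).
\end{align*}
For this model, the sets of interest are
\begin{align*}
\Theta_0&=\{b\in\Gamma:\ \sgn[(X_1-X_2)'b]=\sgn\Delta\},\\
\Theta&=\{b\in\Gamma:\ (X_1-X_2)'b\;\Delta\geq0\},\\
\widetilde\Theta&=\{b\in\Gamma:\ (X_1-X_2)'b\;\Delta_{b\gamma}\geq0\
  \text{ for all }\gamma\in\Gamma\}.
\end{align*}

\begin{theorem}\label{index}
If $P(X_1'b=X_2'b)=0$ for each $b\in\Gamma$, then
$\Theta_0=\Theta=\widetilde\Theta$.
\end{theorem}

This is Theorem 2 of CL. Its sign restriction concerns the difference
$X_1'b-X_2'b$, while its regressions condition on the pair $(X_1'b,X_2'b)$.
Since the pair determines the sign of the difference, Theorem \ref{main}
applies as it stands.

\section{Conclusions}\label{sec:conclusions}

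A reduction of the covariates that determines the sign of a regression leaves
that sign unchanged, and one orthogonality condition proves it. Both dimension
reducing characterizations of CL follow at once. The proof allows a range of
conditioning variables, all of which yield the same identified set. Which of
them leads to the most powerful tests is a question that we have not addressed.

\appendix

\section{Appendix}\label{sec:appendix}

\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{signlemma}]
Let $\mu=E(H|Z)$ and $D=\sgn m-\sgn\mu$. The bounded variable $D$ is determined
by $Z$, and hence by $X$, so the definition of conditional expectation gives
\[
E[D(m-\mu)]=E(DH)-E(DH)=0 .
\]
As $\sgn$ is nondecreasing, $D(m-\mu)>0$ wherever $D\neq0$. Thus $D=0$ almost
surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $a\in\Theta_0$, then $W_a$ determines $\sgn m$. By Lemma \ref{signlemma},
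each defining inequality that has such a $W_a$ among its conditioning variables
is therefore equivalent to $G_b\,m\geq0$. Taking $a=b$ gives
$\Theta_0\subset\widetilde\Theta$. Taking $a=\gamma=\beta$, as Assumption
\ref{a1} permits, gives $\widetilde\Theta\cup\underline\Theta\subset\Theta$.
By Assumptions \ref{a1} and \ref{a2}, $G_b$ and $m$ are almost surely nonzero,
so $\Theta\subset\Theta_0$, which closes the cycle. Finally, $\gamma=b$ gives
$\widetilde\Theta\subset\overline\Theta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{binaryresult}]
Apply Theorem \ref{main} with $C$ a singleton, $H=Y-\tau$ and $G_b=W_b=X'b$. By
Condition \ref{c2}, the conditional distribution function of $\varepsilon$
equals $\tau$ at zero and is strictly increasing near zero, which gives
Assumption \ref{a1}. Condition \ref{c1} gives Assumption \ref{a2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{index}]
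Apply Theorem \ref{main} with $C$ a singleton, covariates $(X_1,X_2)$,
$H=Y_1-Y_2$, $G_b=(X_1-X_2)'b$ and $W_b=(X_1'b,X_2'b)$. By independence of the
two copies, $m=\Delta$ and $E(H|W_b,W_\gamma)=\Delta_{b\gamma}$. Assumption
\ref{a1} holds because $F$ is strictly increasing, and Assumption \ref{a2} is
the hypothesis.
\end{proof}

\subsection{Indices that vanish with positive probability}\label{sec:ties}

This remark is not needed for the results above. In the setting of Section
\ref{sec:general}, Assumption \ref{a1} alone implies
\[
\underline\Theta\cup\Theta_0\subset\Theta=\widetilde\Theta
\subset\overline\Theta .
\]
Indeed, the proof of Theorem \ref{main} used Assumption \ref{a2} only for
$\Theta\subset\Theta_0$, so it remains to check that
$\Theta\subset\widetilde\Theta$. For $b\in\Theta$,
\[
(\sgn G_b)\,E(H|W_b,W_\gamma)=E[(\sgn G_b)\,m\,|\,W_b,W_\gamma]\geq0,
\]
as required. The two systems of inequalities thus remain equivalent when all
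covariates are discrete. The equality $\Theta_0=\Theta$ can fail, however. A
value $b$ for which $G_b$ is identically zero always belongs to $\Theta$, but
it belongs to $\Theta_0$ only if $m=0$ for every $c$.

\begin{thebibliography}{9}

\bibitem[Blevins(2015)]{Blevins2015}
\textsc{Blevins, J. R.} (2015): ``Non-standard rates of convergence of
criterion-function-based set estimators for binary response models,''
\emph{Econometrics Journal}, 18, 172--199.

\bibitem[Chen and Lee(2019)]{ChenLee2019}
\textsc{Chen, L.-Y., and S. Lee} (2019): ``Breaking the curse of dimensionality
in conditional moment inequalities for discrete choice models,'' \emph{Journal
of Econometrics}, 210, 482--497. Numbering follows arXiv:1506.05275, version
dated 21 November 2018.

\bibitem[Cook and Yin(2001)]{CookYin2001}
\textsc{Cook, R. D., and X. Yin} (2001): ``Dimension reduction and
visualization in discriminant analysis,'' \emph{Australian and New Zealand
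Journal of Statistics}, 43, 147--199.

\bibitem[Komarova(2013)]{Komarova2013}
\textsc{Komarova, T.} (2013): ``Binary choice models with discrete regressors:
Identification and misspecification,'' \emph{Journal of Econometrics}, 177,
14--33.

\bibitem[Manski(1975)]{Manski1975}
\textsc{Manski, C. F.} (1975): ``Maximum score estimation of the stochastic
utility model of choice,'' \emph{Journal of Econometrics}, 3, 205--228.

\bibitem[Manski(1985)]{Manski1985}
\textsc{Manski, C. F.} (1985): ``Semiparametric analysis of discrete response:
Asymptotic properties of the maximum score estimator,'' \emph{Journal of
Econometrics}, 27, 313--333.

\bibitem[Manski(1988)]{Manski1988}
\textsc{Manski, C. F.} (1988): ``Identification of binary response models,''
\emph{Journal of the American Statistical Association}, 83, 729--738.

\bibitem[Rosen and Ura(2020)]{RosenUra2020}
\textsc{Rosen, A. M., and T. Ura} (2020): ``Finite sample inference for the
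maximum score estimand,'' arXiv:1903.01511, version dated 12 May 2020.

\bibitem[Williams(1991)]{Williams1991}
\textsc{Williams, D.} (1991): \emph{Probability with Martingales}. Cambridge
University Press.

\end{thebibliography}

\end{document}
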